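# Euclidean k-Medians over Long, High-Dimensional Data Streams in Input-Sparsity Time and Optimal Memory

Claude

*Autonomous unpublished manuscript*

**Abstract** We study one-pass computation of Euclidean $k$-medians over a non-adaptive, insertion-only stream $T$ of at most $n$ points of $\{0,\dots,\Delta-1\}^d$. Chong et al. showed that running a $\lambda$-approximation on a grid sketch gives ratio $2\lambda+1$ if the sketch is *dominant*. We give a randomized sketch that needs no such assumption and achieves ratio $(1+\epsilon)\lambda$ with probability $0.9$. With $L=\log(nd\Delta/\epsilon)$, its total expected update time is linear in the number of points and nonzero coordinates, plus $\mathrm{poly}(k,d,1/\epsilon,L)$. Its memory is $O(kd(1/\epsilon+L))+k\epsilon^{-6}L^{O(1)}$ bits. For ratio $1+\epsilon$, this number of bits is optimal up to a constant factor when $k\ge2$, $d\ge\epsilon^{-5}L^{K}$, $n\ge Kk^2/\epsilon$ and $\Delta\ge(nd)^{\Omega(1)}$, where $K$ is a constant. For $k\ge 2$ and large enough $d,\Delta,n$, deterministic algorithms need $\Omega(kd/\epsilon^2)$ bits.

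**Keywords** data streams, $k$-medians, grid, frequent items, update time, space complexity

## 1 Introduction

Network monitors, sensors and transaction systems produce records faster than they can be stored. A common summary of such a stream is a set of $k$ medians that minimizes the total distance from the records to their nearest medians. An algorithm for this task is judged by its accuracy, its memory, and the time it spends on each record.

Early algorithms [2–4] cluster segments of the stream repeatedly. To save time, Chong et al. [1] count points in grid cells, keep the dense cells, and cluster only on demand. Their main theorem assumes that all but an $\epsilon$ fraction of the points share their optimal median with the largest group in their cell. A $\lambda$-approximation on the cells then has ratio $2\lambda+1+\epsilon D/\bar C$, where $D$ is the largest distance between medians and $\bar C$ is the optimal cost per point. This *dominance* assumption can fail, and the restriction to dense cells is a heuristic.

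The strongest unconditional result we know is due to Cohen-Addad, Wang, Woodruff and Zhou [5]; see also [6]. They maintain a coreset, which preserves the cost of every solution within $1\pm\epsilon$. It takes $\tilde O(kd/\epsilon^4)$ words, or fewer with smaller offline coresets, and $d\log k\cdot\mathrm{polylog}(\log(n\Delta))$ time per point, amortized over a long stream. In high dimension, any summary that preserves all costs needs $\Omega(kd/\epsilon^2)$ bits [7].

We start from two observations. First, dense cells need not represent their points. They only need to certify that a point can safely be sampled, and a one-dimensional grid suffices for that. Second, the clusters can be found in a low-dimensional projection, after which rough copies of a few original points locate the medians.

Our contributions are as follows.

- **Time.** A filter with $3k$ cell counters reduces the expected amortized update time on long streams to the time needed to read the nonzero coordinates (Theorem 1). It works in every $\ell_p$ norm and in front of any polynomial-time coreset algorithm (Corollary 1). This removes the factor $\log k\cdot\mathrm{polylog}(\log(n\Delta))$ from [5] and replaces $d$ by the sparsity of the point.
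- **Accuracy and memory.** Within the same time, we obtain ratio $(1+\epsilon)\lambda$ for Euclidean distance with $O(kd(1/\epsilon+\log(nd\Delta)))$ bits, plus a term that is only polylogarithmic in $d$ (Theorem 2). No logarithm, not even the word size, multiplies $kd/\epsilon$.
- **Optimality.** In the high-dimensional range stated in the abstract, this memory is optimal up to a constant factor (Theorem 3). Deterministic algorithms need $\Omega(kd/\epsilon^2)$ bits for $k\ge2$ and large $d,\Delta,n$ (Theorem 4).

Section 2 defines the problem. Section 3 presents the filter and Section 4 the sketch. Section 5 proves the lower bounds. Section 6 discusses related work, and Section 7 concludes.

## 2 Problem Definition

The stream $T$ has at most $n$ points from $\{0,\dots,\Delta-1\}^d$. It is fixed in advance and queried at its end. The parameters $n,\Delta\ge2$, $k\le n$ and $\epsilon\in(0,1]$ are known. A point arrives as the sorted list of its nonzero coordinates, and $\mathrm{nnz}(T)$ is the total length of these lists. Norms are Euclidean unless stated otherwise.

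Put $L=\lceil\log_2(nd\Delta/\epsilon)\rceil$. We use a word RAM with $\Theta(L)$-bit words and random words. We write $\mathrm{poly}$ for a polynomial in $k,d,1/\epsilon,L$, and $K$ for a sufficiently large constant that may change between uses.

**Definition 1.** For a set $X$ with weights $\omega$ and a set $M$ of at most $k$ points of the ambient space, let
$$C_M(X)=\sum_{x\in X}\omega(x)\,\mathrm{dist}(x,M),\qquad \mathrm{OPT}(X)=\min_M C_M(X).$$
A reweighted subset $X'$ is an *$\epsilon$-coreset* of $X$ if $C_M(X')=(1\pm\epsilon)C_M(X)$ for all $M$.

Letting $M$ tend to infinity shows that a coreset also preserves the total weight. Let $M^*$ be optimal for $T$ and put $\mathrm{OPT}=\mathrm{OPT}(T)$. The quality of $M$ is the ratio $\theta=C_M(T)/\mathrm{OPT}$.

While at most $k$ distinct points have arrived, we also keep them, with their counts, in a hash table and answer exactly. This costs $O(kd)$ words and expected time linear in the input. We may therefore assume that $T$ has more than $k$ distinct points, so $\mathrm{OPT}\ge1$.

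The following standard discretization is used twice.

**Lemma 1.** *Let $X\subset\ell_p^D$ have total weight $\Omega$, diameter $U$, and $\mathrm{OPT}(X)\ge1/2$. There is a family of $\exp(O(kD\log(2+\Omega UD/\epsilon)))$ solutions such that any reweighting that preserves their costs and the total weight within $1\pm\epsilon/4$ is an $\epsilon$-coreset.*

*Proof.* Fix $x_0\in X$. If $\mathrm{dist}(x_0,M)>8U/\epsilon$, every point is at distance $(1\pm\epsilon/8)\,\mathrm{dist}(x_0,M)$ from $M$, so preserving the weight suffices. Otherwise, medians farther than $8U/\epsilon+2U$ from $x_0$ serve no point and can be dropped. Round the others to a grid of width $\epsilon/(100\Omega D)$. This changes either cost by at most $\epsilon/50$. The rounded solutions form the family. □

## 3 Grid-Based Filter and Its Approximation

In this section the norm may be any $\ell_p$ norm, $1\le p\le\infty$.

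### 3.1 Grid-Based Filter

The filter projects each point onto a random line and tracks the frequent cells of that line with the counters of Misra and Gries [8]. Given a power of two $Q\le\mathrm{poly}$, set
$$\tau=\frac{\epsilon^2}{KQkdL},\qquad J=\lceil 6k/\tau\rceil,\qquad G=600Jk,\qquad R=\lceil16Gd^2/\tau\rceil .$$

> **Algorithm 1.** Filter$(\epsilon,Q)$
>
> Draw $g$ uniformly from $\{1,\dots,G\}^d$. Start with width $w=1$ and an empty table. For each point $x$:
> 1. Compute its cell $\lfloor\langle g,x\rangle/w\rfloor$.
> 2. If the cell is in the table, increment its counter. Otherwise, if the table has fewer than $3k$ cells, insert it with counter 1. Otherwise perform a *reduction*: decrement all counters and delete those that reach 0.
> 3. If the cell now has a counter of at least $R$, call $x$ *dense* and forward it with probability $1/Q$ and weight $Q$. Otherwise forward it with weight 1.
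> 4. After $R$ reductions at the current width, double $w$ and empty the table.

### 3.2 Density in Place of Dominance

Call $x\in T$ *exposed* if fewer than $2/\tau$ points of $T$, counted with multiplicity, lie within distance $\tau\mathrm{OPT}/2$ of it. If $x$ is not exposed, then $1\le\tau|T|$, and averaging the triangle inequality over its neighbors gives
$$\mathrm{dist}(x,M)\le\tau\mathrm{OPT}/2+\tau C_M(T)/2\le\tau C_M(T)\quad\text{for all }M.\tag{1}$$

**Lemma 2.** *With probability at least $0.995$, no exposed point is dense.*

*Proof.* Let $c^*(x)$ be the median of $M^*$ nearest to $x$. Call a median *heavy* if at least $2/\tau$ points lie within $\tau\mathrm{OPT}/4$ of it. Let $E$ consist of the points $x$ for which $c^*(x)$ is not heavy or $\|x-c^*(x)\|>\tau\mathrm{OPT}/4$. Then $|E|\le2k/\tau+4/\tau\le J$. An exposed point is farther than $\tau\mathrm{OPT}/4$ from every heavy median, so it belongs to $E$.

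For $v\ne0$ we have $\Pr[|\langle g,v\rangle|\le\|v\|_\infty]\le3/G$. To see this, fix all entries of $g$ except the one at a coordinate where $|v_l|=\|v\|_\infty$. Put $\beta=\tau\mathrm{OPT}/(8d)$. Since $\|v\|_\infty\ge\|v\|/d$, a union bound over at most $Jk$ pairs shows that, with probability at least $0.995$,
$$|\langle g,x-c\rangle|>2\beta\quad\text{for all exposed }x\text{ and heavy }c.\tag{2}$$
For every $g$,
$$H:=\sum_{x\in T}|\langle g,x-c^*(x)\rangle|\le Gd\cdot\mathrm{OPT}\le R\beta/2.$$

Each reduction cancels $3k+1$ points in distinct cells, and no point is cancelled twice. At most $3k$ cells contain a projected optimal median or are adjacent to such a cell. Each reduction therefore cancels a point that contributes at least $w$ to $H$. When the width doubles we have $Rw\le H$, so the new width is at most $\beta$. At the initial width, a cell contains a single integer. Hence the projections of two points in one cell always differ by at most $\beta$.

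Suppose an exposed $x$ is dense. Its cell contains at least $R$ points. By (2), each of these outside $E$ contributes more than $\beta$ to $H$. Thus $R\le J+R/2$, which is false. □

**Theorem 1.** *Algorithm 1 uses $O(k+d)$ words and total expected time $O(|T|+\mathrm{nnz}(T))+\mathrm{poly}$. It forwards a stream $T'$ of expected length at most $|T|/Q+\mathrm{poly}$. For any fixed $\ell_p$ norm, if $T$ has more than $k$ distinct points, then $T'$ is an $\epsilon$-coreset of $T$ with probability at least $0.99$.*

*Proof.* Once $w>Gd\Delta$, all points share a cell, so there are $O(L)$ widths. Fix one, and let $\Phi=\sum\min\{\text{counter},R\}\le3kR$. A point that is not dense either causes a reduction or raises $\Phi$ by one. Each of the at most $R$ reductions lowers $\Phi$ by at most $3k$. So at most $7kR$ points per width are not dense, which bounds the length of $T'$.

Reductions take $O(kRL)$ time in total. Apart from them, a point costs one sparse inner product and $O(1)$ expected time for hashing and sampling.

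The set of dense points depends only on $g$. Fix a $g$ for which no exposed point is dense, and fix $M$. By (1), the dense points contribute independent, unbiased terms in $[0,Q\tau C_M(T)]$. By the Chernoff bound, the error exceeds $\epsilon C_M(T)/4$ with probability at most $2\exp(-\epsilon^2/(48Q\tau))=2\exp(-KkdL/48)$. The same holds for the total weight. A union bound over the family in Lemma 1 completes the proof. □

**Corollary 1.** *Suppose a one-pass algorithm maintains an $\epsilon$-coreset in $\mathrm{poly}$ time per point, with failure probability $\delta$. Then a $3\epsilon$-coreset can be maintained in total expected time $O(|T|+\mathrm{nnz}(T))+\mathrm{poly}$, with failure probability $2\delta+0.01$, using twice the memory plus $O(kd)$ words.*

*Proof.* Take $Q$ at least the time per point. Run one copy on the forwarded points of weight 1 and another on those of weight $Q$. Multiply the weights of the second coreset by $Q$ and return the union. □

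## 4 Computing k-Medians in Small Memory

**Overview.** We project $T'$ to low dimension and keep a coreset of the projections. In the original space we keep only a few randomly rounded points, chosen by local density. A query clusters the projections and lifts each median to a weighted mean, which the rounded points estimate.

Put $\eta=\epsilon/K$ and run the filter with accuracy $\eta$. Condition on its success.

### 4.1 Shadows

Let $\Pi$ be an $m\times d$ matrix of $O(L)$-wise independent entries $\pm1/\sqrt m$, with $m=O(\eta^{-2}L)$. It has a seed of $O(L^2)$ bits. For fixed $u,v$,
$$|\langle\Pi u,\Pi v\rangle-\langle u,v\rangle|\le\eta\|u\|\|v\|\tag{3}$$
holds with probability at least $1-2^{-KL}$ [9, Theorem 2.2]. So with probability $0.99$ it holds for all differences $u,v$ of points of $T\cup M^*$. Condition on this too. We call $y=\Pi x$ the *shadow* of $x$, and regard it also as the point $(y,0)\in\mathbb R^{m+1}$.

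We need a coreset whose weights never change. Such *online coresets* are due to Woodruff, Zhong and Zhou [10]. We include a proof, assembled from [3, 11, 12], to cover weighted input and working memory.

**Lemma 3.** *With $k\eta^{-6}L^{O(1)}$ bits and $\mathrm{poly}$ time per point, one can select $k\eta^{-4}L^{O(1)}$ shadows and give each a permanent positive integer weight on arrival. With probability $0.95$ they form an $\eta$-coreset of $\Pi T'$ in $\mathbb R^{m+1}$.*

*Proof.* Let $\nu_i\ge1$ be the incoming weights, $\Omega\le2n$ their sum, and $C'=\mathrm{OPT}(\Pi T')$. There are more than $k$ distinct shadows, at mutual distance at least $1/2$, so $C'\ge1/2$.

*Facilities.* A shadow at distance $r$ from the existing facilities opens a new one with probability $\min\{1,\nu_ir/\phi\}$. It is then assigned to its nearest facility $a_i$ and pays $\pi_i=\nu_i\|y_i-a_i\|$. The price $\phi$ starts at $1/(2k)$ and doubles after every $B=KkL$ openings.

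Consider the first price $\phi^*\ge C'/k$. Split each optimal cluster into a ball of radius $C'/\Omega$ and $O(L)$ rings of doubling radii. Once a part contains a facility, a point of that part at distance $r$ from its median is within $3r+2C'/\Omega$ of a facility. The expected number of openings at price $\phi^*$ is thus at most $O(kL)+5C'/\phi^*=O(kL)$. So the price exceeds $\phi^*$ with probability at most $0.01$.

A point's expected payment is at most $\phi$ times its opening probability. The expected total payment at prices up to $\phi^*$ is therefore at most $2\phi^*B$. Hence, with probability $0.98$, there are $O(kL^2)$ facilities and $P=\sum\pi_i=O(LC')$. Fix such an outcome.

*Sampling.* Put $\eta'=\eta/(KL)$ and $\Gamma=KL/\eta'^2$. Let $P_i$ be the total payment so far and $\Omega_i$ the weight assigned to $a_i$ so far, both including point $i$. With $0/0=0$, select $i$ independently with probability
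$$p_i=\min\{1,\ km\Gamma\pi_i/P_i+\Gamma\nu_i/\Omega_i\},$$
rounded up to a power of two. Its weight $\omega_i$ is $\nu_i/p_i$ if selected and 0 otherwise. We have $\sum\pi_i/P_i=O(L)$, and $\sum\nu_i/\Omega_i=O(L)$ for each facility. Markov's inequality gives the size bound with probability $0.99$.

By the Chernoff bound, with probability $0.99$ the weight of every facility is preserved within $1\pm\eta'$. The error for a solution $Z$ is
$$\sum_i(\omega_i-\nu_i)\,\mathrm{dist}(a_i,Z)+\sum_i(\omega_i-\nu_i)\big(\mathrm{dist}(y_i,Z)-\mathrm{dist}(a_i,Z)\big).$$
The first sum has absolute value at most $\eta'(C_Z(\Pi T')+P)$. The second has independent centered terms bounded by $P/(km\Gamma)$, and variance at most $P^2/(km\Gamma)$. By Bernstein's inequality, its absolute value exceeds $\eta'P$ with probability at most $2e^{-KkmL/3}$. With probability $0.99$, the error is thus at most $\eta C_Z(\Pi T')/4$ on the whole family of Lemma 1. □

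Condition on success. Let $S$ index the selected points $x_i$, and let $Y$ be their shadows $y_i$ with weights $\omega_i$. The total weight is at most $2n$, and
$$C_{\Pi M^*}(Y)\le(1+\eta)^3\,\mathrm{OPT}.\tag{4}$$
We store $Y$, but not the points $x_i$.

### 4.2 Density Radius

For $f>0$ and $z\in\mathbb R^m$, let $\rho_f(z)$ be the least $r\in2^{\mathbb Z}$ such that the weight of $Y$ within distance $r$ of $z$ is at least $f/r$. This is a counting form [14] of the Mettu–Plaxton radius [13]. It does not increase as $Y$ grows, and $\rho_{2f}\le2\rho_f$.

**Lemma 4.** *For any $z$, the numbers $r_i=\max\{\|y_i-z\|,\rho_f(z)/2\}$ satisfy*
$$\rho_f(y_i)\le6r_i,\qquad\sum_i\omega_i(r_i-\|y_i-z\|)\le f.$$
*Consequently $\sum_i\omega_i\rho_f(y_i)\le6(kf+C_A(Y))$ for every set $A$ of at most $k$ points.*

*Proof.* Write $\varrho=\rho_f(z)$. The ball of radius $\varrho+\|y_i-z\|$ around $y_i$ contains the ball of radius $\varrho$ around $z$. Hence $\rho_f(y_i)\le2(\varrho+\|y_i-z\|)\le6r_i$. By minimality of $\varrho$, the weight within $\varrho/2$ of $z$ is less than $2f/\varrho$, which gives the second inequality. For the last claim, apply both to each cluster of $A$. □

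### 4.3 Cell Management

Let $F$ be the least power of two that is at least $2nd\Delta$. The *levels* are the powers of two in $[f_0,F]$, where the floor $f_0$ rises over time.

For a point $i\in S$ and a level $f$, draw a *resolution* $\delta$ as follows. Start with the largest power of two that is at most $f/(2\omega_i)$, and halve it for each head before the first tail of a fair coin. For every $r\in2^{\mathbb Z}$,
$$\min\{1,2\omega_ir/f\}\le\Pr[\delta\le r]\le4\omega_ir/f.\tag{5}$$

Let $\gamma$ be the largest power of two that is at most $\max\{1,\delta/\sqrt d\}$. Round $x_i$ to a random corner $v$ of its cell in the grid $\gamma\mathbb Z^d$, without bias in each coordinate. Then $\mathbb E[v\mid\delta]=x_i$ and $\|v-x_i\|\le\delta$; for $\gamma=1$ the rounding is exact. We call $(i,f,\delta,v)$ a *record*. Different records use independent coins.

> **Algorithm 2.** Sketch
>
> Start with $\Lambda=1$. Whenever Lemma 3 selects a point:
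> 1. Compute a constant-factor solution $A$ for $Y$ by deterministic single-swap local search, which takes polynomial time and linear space [15].
> 2. Set $\Lambda\leftarrow\max\{\Lambda,C_A(Y)\}$. Let $f_0$ be the largest power of two that is at most $\eta\Lambda/k$.
> 3. Draw a record for the new point at each level.
> 4. Keep a record $(i,f,\delta,v)$, old or new, only if $f\ge f_0$ and $\delta\le\rho_f(y_i)$.
> 5. Re-encode the records as in Lemma 5.

Since $Y$ only grows, (4) gives $\Lambda=O(\mathrm{OPT})$ throughout. In particular $f_0\le F$. A record that fails Step 4 would also fail it at every later time. So a record is present exactly when it passes the current test. Note that $A$, $f_0$ and the radii depend only on $Y$.

**Lemma 5.** *With probability $0.98$, at all times there are $O(k/\eta+kL)$ records, and their vectors can be stored without loss in $O(kd(1/\eta+L))$ bits.*

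*Proof.* Group the records by the point of $A$ nearest to their shadow, and let $D_i=\mathrm{dist}(y_i,A)$. In each group, store in full the vector $v_0$ of a record that minimizes $D_i+\delta$. This takes $O(kdL)$ bits in total.

By (3), any other record of the group has $\|v-v_0\|\le4(D_i+\delta)$. We store the integer vector $v/\gamma-\lfloor v_0/\gamma\rfloor$. As $\gamma\ge\delta/(2\sqrt d)$, its norm is at most $\sqrt d\,(9+8D_i/\delta)$. Encode each entry $u$ in $O(\log(2+|u|))$ bits. By concavity, the vector takes $O(d\log(2+D_i/\delta))$ bits.

Fix a time. Let $X_{i,f}=\log_2(2+D_i/\delta)$ if the record is present, and $X_{i,f}=0$ otherwise. Summing (5) over powers of two $r$ gives
$$\mathbb E\,2^{X_{i,f}/2}\le1+\sum_{r\le\rho_f(y_i)}\frac{4\omega_ir}{f}\sqrt{2+D_i/r}\le1+O\!\left(\frac{\omega_i(\rho_f(y_i)+D_i)}{f}\right).$$
Let $X=\sum X_{i,f}$. By independence and Lemma 4,
$$\ln\mathbb E\,2^{X/2}\le\sum_{f_0\le f\le F}O(k+\Lambda/f)=O(kL+k/\eta).$$
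By Markov's inequality, $X=O(kL+k/\eta)$ except with probability $1/(100n)$. Take a union bound over times. There are at most $X$ records, and their offsets take $O(dX)$ bits.

With probability $0.99$ no draw sees more than $KL$ heads, so each label $(i,f,\delta)$ takes $O(L)$ bits. □

Step 5 first writes the vectors $v_0$ and then converts or creates the other vectors one at a time. It holds only the old code, the new code and $O(kd)$ further words. The code is lossless, so repeated re-encoding accumulates no error.

At query time, write $f=f_0$ and $\rho_i=\rho_f(y_i)$. The records give an estimate of *every* selected point, including those that have no record.

**Lemma 6.** *From the sketch one can compute vectors $\hat x_i$, $i\in S$, whose errors $\hat x_i-x_i$ have mean zero, are pairwise uncorrelated, and satisfy $\mathbb E\|\hat x_i-x_i\|^2=O(f\rho_i/\omega_i)$.*

*Proof.* We first claim that each level $f'$ contains, with probability at least $1-e^{-2}$, a record $(i',f',\delta,v)$ with
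$$\|y_i-y_{i'}\|+\delta\le3\rho_{f'}(y_i).\tag{6}$$
Start at $y=y_i$. While the ball of radius $\rho_{f'}(y)$ around $y$ contains a point of $Y$ with a smaller radius, move to that point. Each move at least halves the radius. So the final ball, of radius $r$, lies within $2\rho_{f'}(y_i)$ of $y_i$. Its points all have radius at least $r$, and their total weight is at least $f'/r$. By (5), one of them draws $\delta\le r$ with probability at least $1-e^{-2}$. That record is present and satisfies (6).

Let $a_i$ be the vector of such a record at the first level $2^sf$, $s\ge1$, that has one. Then $\|x_i-a_i\|\le6\cdot2^s\rho_i$. If no level has one, put $a_i=0$. In that case $\|x_i\|\le F/(2n)\le\rho_F(y_i)\le(F/f)\rho_i$. The levels are independent, so
$$\mathbb E\|x_i-a_i\|^2\le\sum_{s\ge1}e^{-2(s-1)}\,36\cdot4^s\rho_i^2=O(\rho_i^2).$$

Let $p_i$ be the probability that point $i$ has a record $v_i$ at level $f$. It can be computed from $\omega_i,\rho_i,f$. Minimality of $\rho_i$ gives $\omega_i\rho_i<2f$, so (5) gives $p_i\ge\omega_i\rho_i/(2f)$. Put $\hat x_i=a_i+(v_i-a_i)/p_i$ if the record is present, and $\hat x_i=a_i$ otherwise.

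Given the higher levels, these vectors are independent and unbiased. Their variances are at most $(\|x_i-a_i\|^2+\rho_i^2)/p_i$. Taking expectations proves the lemma. □

### 4.4 Answering a Query

Run any offline $\lambda$-approximation for continuous weighted $k$-medians on $Y$. Let $Z=\{z_j\}\subset\mathbb R^m$ be its output and $S_j$ its nonempty clusters. For $i\in S_j$, define
$$r_i=\max\{\|y_i-z_j\|,\rho_f(z_j)/2\},\qquad W_j=\sum_{i\in S_j}\frac{\omega_i}{r_i},\qquad\alpha_i=\frac{\omega_i}{r_iW_j}.$$
Output the set $M$ of medians $\hat c_j=\sum_{i\in S_j}\alpha_i\hat x_i$. This is one step of Weiszfeld's iteration [16], with weights read from the shadows.

To analyze it, we map each output median back to the shadow space. The minimax argument and the extra coordinate follow [17].

**Lemma 7.** *Let $\alpha$ be a probability vector on points $x_i\in T$. Put $c=\sum\alpha_ix_i$ and $V=\sum\alpha_i\|y_i-\Pi c\|^2$. For every $e\in\mathbb R^d$ there is $z'\in\mathbb R^{m+1}$ such that*
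$$\|x-(c+e)\|\le(1+4\eta)\|\Pi x-z'\|\quad\text{for all }x\in T,\tag{7}$$
$$\sum_i\alpha_i\|y_i-z'\|^2\le(1+4\eta)V+4\|e\|^2.\tag{8}$$

*Proof.* Put $\bar x=x-c=\sum\alpha_i(x-x_i)$ and $b_x=\sum\alpha_i\|x-x_i\|$. By (3) and bilinearity, $\Pi$ changes $\langle\bar x,\bar x'\rangle$ by at most $\eta b_xb_{x'}$. So every $v$ in the convex hull of the vectors $\bar x/b_x$ (read as 0 if $b_x=0$) satisfies $\|v\|\le\|\Pi v\|+\sqrt\eta$. Therefore
$$\min_{\|e'\|\le\|e\|}\big(\langle\Pi v,e'\rangle-\langle v,e\rangle\big)\le\|e\|(\|v\|-\|\Pi v\|)\le\sqrt\eta\,\|e\|.$$
By the minimax theorem, a single $e'$ with $\|e'\|\le\|e\|$ satisfies $\langle\Pi\bar x,e'\rangle\le\langle\bar x,e\rangle+\sqrt\eta\,b_x\|e\|$ for all $x\in T$. Expanding the square gives
$$\|\bar x-e\|^2\le\|\Pi\bar x-e'\|^2+2\eta b_x^2+2\|e\|^2.$$
Also,
$$b_x^2\le2\sum_i\alpha_i\|\Pi x-y_i\|^2=2\|\Pi\bar x\|^2+2V\le4\|\Pi\bar x-e'\|^2+4\|e\|^2+2V.$$
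As $\eta\le1/8$, we get $\|\bar x-e\|^2\le(1+8\eta)\|\Pi\bar x-e'\|^2+h^2$, where $h^2=4\eta V+3\|e\|^2$. Thus $z'=(\Pi c+e',h)$ satisfies (7). The left side of (8) equals $V+\|e'\|^2+h^2$, which gives (8). □

We can now state the main result.

**Theorem 2.** *For Euclidean $k$-medians in the model of Section 2, there is a one-pass algorithm with the following properties.*

1. *Its total expected update time is $O(|T|+\mathrm{nnz}(T))+\mathrm{poly}(k,d,1/\epsilon,L)$.*
2. *It uses $O\big(kd(1/\epsilon+\log(nd\Delta))\big)+k\epsilon^{-6}L^{O(1)}$ bits.*
3. *A query makes one call to an offline $\lambda$-approximation, whose own time and space are not counted, and takes $\mathrm{poly}$ further time. With probability at least $0.9$, it returns at most $k$ medians with $\theta\le(1+\epsilon)\lambda$.*

*Proof.* Put $c_j=\sum_{S_j}\alpha_ix_i$, $e_j=\hat c_j-c_j$ and $R_j=\sum_{S_j}\omega_ir_i$. The weights $\alpha_i$ do not depend on the records. Lemma 6 and the bound $\rho_i\le6r_i$ give
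$$\mathbb E\,W_j\|e_j\|^2=\frac{O(f)}{W_j}\sum_{i\in S_j}\frac{\omega_i\rho_i}{r_i^2}=O(f).$$
So $\sum_jW_j\|e_j\|^2=O(kf)$ with probability $0.99$.

Apply Lemma 7 to each cluster, obtaining $V_j$ and $z'_j$, and let $Z'=\{z_j'\}$. A weighted mean minimizes the weighted sum of squared distances, so
$$W_jV_j\le\sum_{S_j}\omega_i\|y_i-z_j\|^2/r_i\le R_j.$$
The inequality $u\le(r+u^2/r)/2$ and (8) now give
$$\sum_{S_j}\omega_i\|y_i-z_j'\|\le\frac{R_j}2+\frac{W_j}2\sum_{S_j}\alpha_i\|y_i-z'_j\|^2\le(1+2\eta)R_j+2W_j\|e_j\|^2.$$
By Lemma 4 and (4),
$$\sum_jR_j\le C_Z(Y)+kf\le\lambda(1+\eta)^3\,\mathrm{OPT}+kf.$$
Moreover, $kf\le\eta\Lambda=O(\eta)\mathrm{OPT}$. Using the two coresets and (7),
$$C_M(T)\le\frac{C_M(T')}{1-\eta}\le\frac{1+4\eta}{1-\eta}C_{Z'}(\Pi T')\le\frac{1+4\eta}{(1-\eta)^2}C_{Z'}(Y)\le(1+O(\eta))\lambda\,\mathrm{OPT}.$$
The failure probabilities of Theorem 1, (3), Lemma 3, Lemma 5 and the Markov step above sum to $0.1$.

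The memory bound follows from Theorem 1 and Lemmas 3 and 5. If a size or weight bound would be violated, the sketch stops and reports failure; these events have already been counted. Thus each forwarded point takes at most $\mathrm{poly}$ time, with a polynomial that does not depend on $Q$. Choose $Q$ to be the next power of two above it. The time bound then follows from Theorem 1.

Finally, $O(L)$-bit arithmetic suffices. The radii need only comparisons of squared distances. The distances in Lemma 3 and the value $\Lambda$ may be rounded up by a factor of at most 2, and each $r_i$ by a factor of at most $1+\eta$. This changes only constants. Computing each $\hat c_j$ within distance $\eta/n$ adds at most $\eta\,\mathrm{OPT}$. □

Exhaustive search over the family in Lemma 1 gives $\lambda=1+\epsilon$ within the stated memory, at exponential query time. After rescaling $\epsilon$, Theorem 2 therefore gives ratio $1+\epsilon$.

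## 5 Optimality Study

On long streams the update time is proportional to the size of the input. We now bound the memory from below. Alice supplies the first part of a stream and sends the memory state to Bob, who supplies the rest.

### 5.1 Hard Data Sets

Let $q=\lfloor k/2\rfloor$, and let $d_0$ be the largest power of two that is at most $d/4$. We use four disjoint groups of $d_0$ coordinates and a parameter $s\le d_0$.

- The first group holds orthonormal *labels* $\ell_1,\dots,\ell_s$, which are normalized Hadamard rows.
- The second holds *payloads* $v_{b,i}\in\{\pm1/\sqrt{d_0}\}^{d_0}$, for blocks $b\le q$ and $i\le s$.
- The third holds offsets $o_1,\dots,o_{k-q}\in\{0,100/\sqrt{d_0}\}^{d_0}$ at mutual distance at least 50. A greedy choice finds them when $d\ge K\log k$.

There is a constant $K_0\ge1$ such that a uniformly random $s\times d_0$ payload matrix has operator norm at most $K_0$ with probability at least $1-2e^{-d_0}$ [18, Theorem 4.4.5]. Call an input *regular* if this bound holds in all blocks. Fix a constant $\mu\le1/(20K_0^2)$ with $1/\mu$ an integer, and put $r_0=\sqrt{1+\mu^2}$. Alice inserts two copies of each point
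$$x_{b,i}=o_b+\ell_i+\mu v_{b,i}.$$

Bob adds further points to the blocks, and a *base* $h_b$ for each offset. All points of block $b$ will lie within 3 of $o_b$ and within 4 of $h_b$. Each base has multiplicity $10n_0$, where $n_0$ is the number of points that are not bases. Using only the bases as medians costs some $C_0\le4n_0$.

A solution of cost below $10n_0$ has a median within distance 1 of each base. Moving the nearest such median onto the base does not increase the cost. This leaves $q$ *free* medians. The cost is then $C_0$ minus their *gains*, where a free median $c$ gains $\|x-h_b\|-\|x-c\|$ on each point $x$ of block $b$ that it serves. A median can have positive gain in only one block.

### 5.2 Randomized Algorithms

**Theorem 3.** *Let $k\ge2$, $d\ge K(1/\epsilon+\log k)$, $\Delta\ge K$ and $n\ge Kk^2/\epsilon$. A one-pass algorithm that returns $(1+\epsilon)$-approximate Euclidean $k$-medians with probability at least $2/3$ needs $\Omega(kd(1/\epsilon+\log\Delta))$ bits.*

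*Proof.* On a stream of $k$ distinct points, the algorithm must output those points. This requires $\Omega\big(\log\binom{\Delta^d}{k}\big)=\Omega(kd\log\Delta)$ bits. We may therefore assume that $s=\lfloor\mu/(16\epsilon)\rfloor\ge1$.

Alice's payloads are uniformly random. Bob has an index $i$. He takes $h_b=o_b$ and inserts $u_b=o_b+\ell_i$ once in each block. After scaling by $\sqrt{d_0}/\mu$ and shifting, all coordinates are integers in a constant range. We have $C_0\le4qs$, and a median at $x_{b,i}$ gains $g_1=2r_0+1-\mu\ge2.95$.

On a regular input, we claim that a free median $c$ in block $b$ gains at most $g_1$. Moreover, it gains at most $g_1-\mu/2$ unless it serves $x_{b,i}$ and lies within $\mu/2$ of it. Translate so that $o_b=0$.

- Suppose $\|c-u_b\|<1/5$. Alice's other points are at distance at least $\sqrt2-1/5>r_0$ from $c$ and give no gain. With $t=\|c-x_{b,i}\|$, the gain is at most $2(r_0-t)+1-(\mu-t)=g_1-t$. It is at most 1 if $c$ does not serve $x_{b,i}$.
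- Otherwise $u_b$ gives at most $4/5$. For $c\ne0$, each point $x$ of Alice gives at most $(2\langle x,c\rangle-\|c\|^2)^+\le\langle x,c\rangle^2/\|c\|^2$. By regularity, the gain is at most $4/5+2(1+\mu^2K_0^2)<2.9$.

This proves the claim. A correct output exceeds the optimum by at most $4\epsilon qs\le\mu q/4$. So in at least half of the blocks it has a median within $\mu/2$ of $x_{b,i}$. The signs of that median's payload differ from those of $v_{b,i}$ in at most $d_0/4$ places, since each wrong sign contributes at least $\mu^2/d_0$ to the squared distance.

Let $V_i=(v_{b,i})_{b\le q}$. A Hamming ball of radius $d_0/4$ has at most $2^{0.82d_0}$ elements. Hence, with probability at least $2/3-2qe^{-d_0}\ge1/2$, the output confines $V_i$ to a list of size at most $(k+1)^q2^{0.91qd_0}\le2^{0.92qd_0}$.

By Fano's inequality, given the algorithm's coins, the state carries at least $0.04qd_0-1$ bits of information about $V_i$. The $V_i$ are independent, so the state has at least $s(0.04qd_0-1)=\Omega(kd/\epsilon)$ bits. □

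If also $d\ge\epsilon^{-5}L^K$ and $\Delta\ge(nd)^{\Omega(1)}$, Theorems 2 and 3 match. The memory needed is then $\Theta(kd(1/\epsilon+\log\Delta))$ bits.

### 5.3 Deterministic Algorithms

**Theorem 4.** *Let $k\ge2$, $d\ge K(\epsilon^{-2}+\log k)$, $\Delta\ge d^2$ and $n\ge Kk^2/\epsilon^2$. A deterministic one-pass algorithm that returns $(1+\epsilon)$-approximate Euclidean $k$-medians needs $\Omega(kd/\epsilon^2)$ bits.*

*Proof.* Let $s=\lfloor1/(K\epsilon^2)\rfloor$. By Theorem 3, we may assume that $s$ exceeds a large constant. Suppose the memory is at most $0.1qsd_0$ bits. At least half of all inputs are regular, so more than $2^{0.82qsd_0}$ regular inputs share one state. Two of them, $P$ and $P'$, differ in more than a quarter of their signs. They then differ in at least an eighth of the signs in each of at least $q/8$ blocks, which we call *separated*.

*Two sites per block.* In a separated block, $\sum_i\|v_i-v_i'\|^2\ge s/2$. Averaging over subsets gives a set $I$ and a unit vector $w$ in the payload coordinates with
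$$\sum_{i\in I}\langle v_i-v_i',w\rangle\ge\sqrt{s/8}.$$
In the other blocks, choose $I$ and $w$ arbitrarily. Let $\sigma_i=1$ on $I$ and $\sigma_i=-1$ elsewhere. Let $u$ lie in the fourth group, with half of its entries $1/\sqrt{d_0}$ and half $3/\sqrt{d_0}$, so that $\|u\|^2=5$. Bob uses the base $h_b=o_b+u$ and the sites
$$a_\pm=o_b+s^{-1/2}\sum_i\sigma_i\ell_i\pm2w.$$
The sites are at distance $\sqrt{10}$ from the base and 4 from each other.

Alice's points are at distance $B=(r_0^2+5)^{1/2}$ from the base. Also $\|x_{b,i}-a_\pm\|^2=B^2-2t_i$, where $t_i=\sigma_i/\sqrt s\pm2\mu\langle v_i,w\rangle$. Regularity gives $\sum t_i^2=O(1)$, so the gain of $a_\pm$ on Alice's points is $(2/B)\sum_it_i^++O(1)$. Using $(y-a)^+\le y^2/(4a)$,
$$0\le\sum_it_i^+-\sum_{i\in I}t_i\le\sum_i\big(2\mu|\langle v_i,w\rangle|-s^{-1/2}\big)^+\le\mu^2K_0^2\sqrt s\le\frac{\mu\sqrt s}{20}.$$
The sums $\sum_It_i$ for the two inputs differ by at least $2\mu\sqrt{s/8}$. So in a separated block, $a_+$ gains $\Omega(\sqrt s)$ more on $P$ than on $P'$, and $a_-$ gains $\Omega(\sqrt s)$ more on $P'$ than on $P$.

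*Balancing.* Bob appends the same points to both inputs. He chooses the multiplicity of each site so that the gain of a median there, summed over the two streams, is $\Psi\pm O(1)$, where $\Psi=200\sqrt{10}\,s$. Any gain on Alice's points is at most $5s$ per stream, so the multiplicities lie in $[98s,101s]$.

No median has summed gain above $\Psi+O(1)$:

- At distance $t\le0.8$ from a site, a median gains nothing on the other site. Compared with standing on the near site, in each stream it loses at least $98st$ there and recovers at most $2st$ on Alice's points.
- Farther than $0.8$ from both sites, its gain per stream is at most $101s\max\{\sqrt{10}-0.8,\,2\sqrt{10}-4\}+5s<\Psi/2$.

The output is the same on both streams, so its two costs sum to at least $2C_0-q\Psi-O(q)$. For comparison, choose $a_+$ for $P$ and $a_-$ for $P'$ in separated blocks, and $a_+$ for both elsewhere. These two costs sum to at most $2C_0-q\Psi-\Omega(q\sqrt s)$. The output is therefore $\Omega(q\sqrt s)$ above the optimum on one stream. This exceeds the permitted $\epsilon C_0=O(\epsilon qs)$, by the choice of $s$.

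To obtain integer points, scale by $d\sqrt{d_0}/\mu$, round the sites, and shift. The range is $O(d^{3/2})$. In the original scale each site moves by $O(1/d)$, so every cost changes by only $O(q)$ and the contradiction remains. □

## 6 Related Work

Small-memory streaming algorithms for $k$-medians begin with [2, 3], and streaming coresets with [4]. Heavy grid cells give coresets under deletions [20]. Guo et al. [21] handle deletions and adaptive streams in $\tilde O(kd\,\mathrm{poly}(1/\epsilon))$ space. Our algorithm covers neither setting.

Treating dense cells as frequent items is the idea of Chong et al. [1]. Placing a crude sampler in front of a slower one is the scheme of [5], which uses a coarse quadtree. One-dimensional projections were used for fast offline clustering in [19]. Our filter combines these ideas and needs only one scale and one table lookup per point.

Random projections preserve clustering costs [28], and the optimal cost can be sketched without recovering the medians [22]. Prabhu, Schwiegelshohn and Shyam [23] also relax the coreset guarantee and lift a solution found on the summary. The estimation of a mean from $O(1/\epsilon)$ samples goes back to [24]. Sampling with decreasing thresholds appears in [25], and the encoding of rounded offsets in [5–7, 26]. Our records use one random resolution to decide both whether a point is kept and how precisely. This is what gives $O(d)$ bits per record on average.

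Theorem 3 parallels Woodruff's lower bound for low-rank approximation [27]. Theorem 4 shows that the $kd/\epsilon^2$ barrier of [7] also applies to deterministic algorithms that output only the medians.

## 7 Conclusion

For Euclidean streams we replaced the conditional ratio $2\lambda+1$ of [1] by an unconditional $(1+\epsilon)\lambda$. One sketch achieves this with optimal amortized time on long streams and, in the stated high-dimensional range, an optimal number of bits. The results are theoretical, and the additive polynomial in the running time is large. It remains open to obtain the same time in the worst case for every update, and to determine the best dependence on $\epsilon$ in the additive memory term.

## References

[1] Chong Z H, Yu J X, Zhang Z J, Lin X M, Wang W, Zhou A Y. Efficient computation of k-medians over data streams under memory constraints. *J. Comput. Sci. & Technol.*, 2006, 21(2): 284–296.

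[2] Guha S, Mishra N, Motwani R, O'Callaghan L. Clustering data streams. In *FOCS*, 2000.

[3] Charikar M, O'Callaghan L, Panigrahy R. Better streaming algorithms for clustering problems. In *STOC*, 2003.

[4] Har-Peled S, Mazumdar S. On coresets for k-means and k-median clustering. In *STOC*, 2004.

[5] Cohen-Addad V, Wang L, Woodruff D P, Zhou S. Fast, space-optimal streaming algorithms for clustering and subspace embeddings. arXiv:2504.16229, 2025.

[6] Wang L, Woodruff D P, Xie S, Zhou S. Space-optimal streaming algorithms via efficient encodings. arXiv:2611.40650, 2026.

[7] Zhu X, Tian Y, Huang L, Huang Z. Space complexity of Euclidean clustering. arXiv:2403.02971, 2024.

[8] Misra J, Gries D. Finding repeated elements. *Sci. Comput. Program.*, 1982, 2(2): 143–152.

[9] Clarkson K L, Woodruff D P. Numerical linear algebra in the streaming model. In *STOC*, 2009.

[10] Woodruff D P, Zhong P, Zhou S. Near-optimal k-clustering in the sliding window model. In *NeurIPS*, 2023.

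[11] Meyerson A. Online facility location. In *FOCS*, 2001.

[12] Feldman D, Langberg M. A unified framework for approximating and clustering data. In *STOC*, 2011.

[13] Mettu R R, Plaxton C G. The online median problem. In *FOCS*, 2000.

[14] Bădoiu M, Czumaj A, Indyk P, Sohler C. Facility location in sublinear time. In *ICALP*, 2005.

[15] Arya V, Garg N, Khandekar R, Meyerson A, Munagala K, Pandit V. Local search heuristics for k-median and facility location problems. *SIAM J. Comput.*, 2004, 33(3): 544–562.

[16] Weiszfeld E. Sur le point pour lequel la somme des distances de n points donnés est minimum. *Tôhoku Math. J.*, 1937, 43: 355–386.

[17] Mahabadi S, Makarychev K, Makarychev Y, Razenshteyn I. Nonlinear dimension reduction via outer bi-Lipschitz extensions. In *STOC*, 2018.

[18] Vershynin R. *High-Dimensional Probability*. Cambridge University Press, 2018.

[19] Charikar M, Henzinger M, Hu L, Vötsch M, Waingarten E. Simple, scalable and effective clustering via one-dimensional projections. In *NeurIPS*, 2023.

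[20] Braverman V, Frahling G, Lang H, Sohler C, Yang L F. Clustering high dimensional dynamic data streams. In *ICML*, 2017.

[21] Guo C, Jiang S H C, Krauthgamer R, Woodruff D P, Xie S, Zhou S. Adversarially robust streaming algorithms for (k,z)-clustering. arXiv:2611.07678, 2026.

[22] Charikar M, Waingarten E. Polylogarithmic sketches for clustering. arXiv:2204.12358, 2022.

[23] Prabhu M, Schwiegelshohn C, Shyam S. Approximation preserving coresets. arXiv:2606.17316, 2026.

[24] Inaba M, Katoh N, Imai H. Applications of weighted Voronoi diagrams and randomization to variance-based k-clustering. In *SoCG*, 1994.

[25] Braverman V, Feldman D, Lang H, Rus D. Streaming coreset constructions for M-estimators. In *APPROX/RANDOM*, 2019.

[26] Indyk P, Wagner T. Near-optimal (Euclidean) metric compression. In *SODA*, 2017.

[27] Woodruff D P. Low rank approximation lower bounds in row-update streams. In *NIPS*, 2014.

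[28] Makarychev K, Makarychev Y, Razenshteyn I. Performance of Johnson–Lindenstrauss transform for k-means and k-medians clustering. In *STOC*, 2019.
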